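# Node-by-node estimation matches the graph Laplacian penalty for heterogeneous data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider data streams of different nature, one at each node of a graph, and the task of estimating at every node the likelihood-ratio created by a change. The Online Kernel Graph Detector couples these estimates through a Laplacian penalty. We ask how much the resulting exchange of data can gain, and show that the gain is bounded by a universal constant. For every graph, dependence structure and choice of dictionaries, there is an estimator in which each node reads only its own stream, and whose null variance and squared bias are at most 10 times those of the penalized estimator. This holds for all changes at once, with no smoothness assumption. For centered dictionaries, the associated divergence score is bounded on every sample by an explicit sum of node scores with at most twice its null mean, and the factor 2 is optimal. Replacing the penalized estimator by an arbitrary spectral filter can gain a factor logarithmic in the total dictionary size, and no more.

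## 1 Introduction

A Laplacian penalty is usually justified by pooling. If $N$ nodes observe independent copies of the same phenomenon, averaging their estimates divides the variance by $N$ and adds no bias. With heterogeneous streams, however, the estimates $f_u$ and $f_v$ are functions on different spaces and cannot be averaged. The Online Kernel Graph Detector (OKGD) of de la Concha, Kalogeratos and Vayatis (2021) compares their values at simultaneous observations instead, and penalizes

$$\sum_{\{u,v\}}W_{uv}\,\mathbb E\big[(f_u(Y_u)-f_v(Y_v))^2\big].$$

Does this penalty still pool data? Two centered functions can agree in this sense only if they are strongly correlated. Their sampling errors are then correlated too, and averaging will not cancel them. This observation does not settle the question, because correlations may decay along long paths and each node may share different features with different neighbors. We answer it for all graphs and all joint distributions.

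***Related work.*** OKGD builds on least-squares likelihood-ratio estimation (Kanamori et al. 2009), and its published analysis concerns convergence when no change occurs. Later work by the same authors (de la Concha et al. 2022, 2023) uses one function space for all nodes and penalizes distances in that space. The first of these papers proves rates that show a benefit from collaboration. They do not apply to the heterogeneous penalty.

In multi-view learning, the heterogeneous penalty is known as co-regularization (Sindhwani et al. 2005; Brefeld et al. 2006). Its analyses show an improvement over unpenalized learning (Rosenberg and Bartlett 2007; Wang 2019; see also Ding et al. 2022). The closest result to ours is by Kakade and Foster (2007). For two views that are each nearly sufficient, they reduce the variance at little cost in bias by shrinking a single view along its canonical directions. The idea of replacing agreement by single-view shrinkage is theirs. Their argument uses the joint normal form of two subspaces, which is unavailable for general families. We know of no earlier comparison that holds for any number of views and for every signal.

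The operator behind the penalty is a sheaf Laplacian (Hansen and Ghrist 2019). Our score weights are a matrix version of the landscape function (Filoche and Mayboroda 2012; Filoche et al. 2021). Davey and Isralowitz (2022) discuss related objects for Schrödinger systems.

***Main contributions.*** We compare graph-based procedures with *nodewise* ones. These may use the graph and the pre-change distribution for an offline calibration, but exchange no data to form their estimates. We show that:

i) the penalized estimator gains at most a factor 10, for every change;

ii) its divergence score has a nodewise majorant with at most twice its null mean, and 2 is sharp;

iii) over smoothness classes, the largest possible gain of a spectral filter has order $\log D$, where $D$ is the total dictionary size, whereas other linear estimators can gain a factor of order $N$.

## 2 Notation and definitions

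Let $V$ be a set of $N$ nodes with symmetric weights $W_{uv}\ge0$, $W_{vv}=0$, degrees $d_v$, and Laplacian $L=\operatorname{diag}(d_v)-W$. An observation $Y=(Y_v)_{v\in V}$ has law $p$ before the change and $p'$ after it. Its coordinates may lie in different spaces and may be arbitrarily dependent. The target is $g=(g_v)$, where $g_v=r_v-1$ and $r_v=dp'_v/dp_v$.

We view functions of $Y_v$ as elements of $L^2(p)$. Let $F_v$ be the span of the dictionary of node $v$, and let $H_v=\{f-\mathbb E_pf:f\in F_v\}$. Let $\mathcal H$ be spanned by the constants and all the $F_v$. The orthogonal projections of $\mathcal H$ onto $F_v$ and $H_v$ are $P_v$ and $\Xi_v$. The spaces $\mathbb F=\bigoplus_vF_v$ and $\mathbb H=\bigoplus_vH_v$ lie in $\mathcal H^V$, with norm $\|f\|^2=\sum_v\|f_v\|^2$. We put $D=\dim\mathbb H\ge1$.

Norms and inner products of linear maps are Hilbert–Schmidt unless marked otherwise. An operator on $\mathbb H$ is *nodewise* if it is block diagonal, $T=\bigoplus_vT_v$.

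**Assumption 1.** The dictionaries are fixed, finite and bounded, each $r_v$ belongs to $L^2(p_v)$, and observations at different times are independent.

This assumption is in force throughout.

## 3 Problem formulation and solution

### 3.1 Cost function

For $f\in\mathbb F$, define the penalty

$$\mathcal E(f)=\sum_{\{u,v\}}W_{uv}\|f_u-f_v\|^2+\sum_v\langle f_v,\Gamma_vf_v\rangle .$$

The penalization constant is absorbed in $W$. The ridge operators $\Gamma_v\succeq0$ on $F_v$ are arbitrary, which covers both kernel norms and norms of coefficients. We have $\mathcal E(f)=\langle f,\mathcal Lf\rangle$ with

$$(\mathcal Lf)_v=\Gamma_vf_v+\sum_uW_{uv}(f_v-P_vf_u).$$

Every function of $\mathcal L$ is defined on $\mathbb F$ and extended by zero on $\mathbb F^\perp$.

We observe $n$ points from $p$ and $n'$ points from $p'$. Let $\Delta(h)$ be the mean of $h$ over the second sample minus its mean over the first. The penalized estimator is

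$$\hat g=\arg\min_{f\in\mathbb F}\ \tfrac12\|f\|^2-\sum_v\Delta(f_v)+\tfrac12\mathcal E(f). \tag{1}$$

This is the cost of OKGD with its quadratic part evaluated under $p$. For a fixed graph and fixed dictionaries, estimating that part has no first-order effect on the risk (Appendix A.4). We study the minimizer, not the gradient iterations used to approach it.

Let $z_v\in H_v$ represent $\Delta$ on $H_v$. It is computed from the stream of node $v$ alone. Since $\Delta$ vanishes on constants, $\Delta(f)=\langle z_v,f\rangle$ also for $f\in F_v$. Hence

$$\hat g=Kz,\qquad K=(I+\mathcal L)^{-1}.$$

The minimum in (1) is $-\frac12\langle z,Kz\rangle$. We call $\langle z,Kz\rangle$ the *divergence score*, as it is a regularized estimate of $\sum_v\chi^2(p'_v\|p_v)$.

### 3.2 Bias and variance

The mean of $z_v$ is the projection of $g_v$ onto $H_v$. The remainder of $g_v$ is an approximation error common to all the estimators below, so biases can be compared on $\mathbb H$.

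Put $\sigma^2=1/n+1/n'$, and let $\Xi:\mathcal H\to\mathbb H$ be the map $h\mapsto(\Xi_vh)_v$. When $p'=p$, the variance of $\langle z,f\rangle$ is $\sigma^2\|\sum_vf_v\|^2$ for $f\in\mathbb H$. Thus $z$ has covariance $\sigma^2\Sigma$, where $\Sigma=\Xi\Xi^*$. A linear estimator $Az$ has squared bias $\|g-Ag\|^2$ and null variance $\sigma^2\operatorname{var}(A)$, where

$$\operatorname{var}(A)=\operatorname{tr}(A\Sigma A^*)=\|A\Xi\|^2 .$$

The diagonal blocks of $\Sigma$ are identities, so $\operatorname{var}(T)=\|T\|^2$ for nodewise $T$.

### 3.3 Nodewise replacements

For estimation, we use $(T_vz_v)_v$, where $T$ solves the semidefinite program

$$\min\Big\{\operatorname{tr}T:\ T\text{ nodewise},\ 0\preceq T\preceq I,\ \ \langle f,(I-T)f\rangle\le10\|f-Kf\|^2\ \ \forall f\in\mathbb H\Big\}. \tag{2}$$

For detection with centered dictionaries, we use $\sum_v\langle z_v,Q_vz_v\rangle$. The self-adjoint operators $Q_v=P_vQ_vP_v$ solve the linear system

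$$Q_v+\tfrac12(\Gamma_vQ_v+Q_v\Gamma_v)+\tfrac12\sum_uW_{uv}(Q_v-P_vQ_uP_v)=P_v,\qquad v\in V. \tag{3}$$

Both are computed once, from the penalty and the first two moments of the dictionaries under $p$.

## 4 Theoretical analysis

The upper bounds are proved in the Appendix. The lower bounds come from the examples of Section 5.

**Theorem 1.** *Every solution $T$ of (2) satisfies*

$$\|g-Tg\|^2\le10\,\|g-Kg\|^2\quad\text{for all }g\in\mathbb H,\qquad \operatorname{var}(T)\le10\operatorname{var}(K).$$

*For every $\eta>0$, there is also a nodewise operator satisfying these two inequalities with the constants $16(1+1/\eta)$ and $1+\eta$, respectively.*

One operator $T$ serves for all changes, including those that suit the graph perfectly. For the averaging estimator of the introduction, the same statement would need the constant $N$: matching its zero bias forces $T=I$.

The comparison extends to the exact risk $R(A)=\mathbb E\|Az-g\|^2$ after a change.

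**Corollary 1.** *Suppose that $r_v\le b$ for all $v$, and that $p'\ge a\,p$ for some $a\in[0,1]$. Then*

$$R(T)\le10\,\frac{n'+bn}{n'+an}\,R(K).$$

The value $a=0$ is always allowed, and then nothing is assumed about the dependence after the change. The target need not lie in the span of the dictionaries.

The theorem also applies to co-regularized least squares with any number of views, when agreement is measured at the design points.

**Corollary 2.** *Let the $F_v$ be subspaces of $\mathbb R^n$. Let $y\in\mathbb R^n$ have mean $f^*$ and covariance $\sigma^2I$, and let $\hat f$ minimize $\sum_v\|y-f_v\|^2+\mathcal E(f)$ over $\mathbb F$. There are operators $T_v$ on $F_v$ such that, for all $f^*$ and $\sigma$,*

$$\sum_v\mathbb E\|T_vP_vy-P_vf^*\|^2\le10\sum_v\mathbb E\|\hat f_v-P_vf^*\|^2 .$$

The remaining results use one more assumption. It is natural because every $g_v$ has mean zero.

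**Assumption 2.** The dictionaries are centered under $p$, that is, $F_v=H_v$.

**Theorem 2.** *Under Assumption 2, the system (3) has a unique solution. It satisfies*

$$\langle z,Kz\rangle\le\sum_v\langle z_v,Q_vz_v\rangle\quad\text{for all }z\in\mathbb H,\qquad \sum_v\operatorname{tr}Q_v\le2\operatorname{tr}(K\Sigma).$$

*No choice of nodewise weights achieves a universal constant smaller than 2.*

The two traces, multiplied by $\sigma^2$, are the null means of the two scores. With the same thresholds, the nodewise score therefore raises an alarm no later than the divergence score on every data sequence, and Markov's bound on the false alarm probability at most doubles. We do not compare the exact false alarm probabilities.

One might hope to do better with another filter $\phi(\mathcal L)$, such as a spectral cut-off. We measure this by the worst-case risk over smooth changes,

$$\mathcal R_\rho(A)=\sup_{g\in\mathbb H,\ \mathcal E(g)\le\rho}\|g-Ag\|^2+\sigma^2\operatorname{var}(A).$$

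The null variance is the relevant one for weak changes. Any $g\in\mathbb H$ with $\max_v\|g_v\|_\infty\le\varepsilon\le1$ is produced by $p'=(1-\varepsilon)p+\varepsilon\bigotimes_v(1+g_v/\varepsilon)p_v$, and $z$ then has covariance $\sigma^2(\Sigma+O(\varepsilon))$.

**Theorem 3.** *Under Assumption 2:*

*(a) For every real function $\phi$, there is a nodewise orthogonal projection $T$ such that $\mathcal R_\rho(T)\le32\log(4D)\,\mathcal R_\rho(\phi(\mathcal L))$ for all $\rho,\sigma>0$.*

*(b) There are a universal $c_*>0$ and instances with $D$ arbitrarily large in which, for some $\phi$ and $\rho$, every nodewise $T$ has $\mathcal R_\rho(T)\ge c_*\log D\cdot\mathcal R_\rho(\phi(\mathcal L))$.*

*(c) On the unweighted path with $N$ nodes, there are a law $p$, a radius $\rho$ and a linear estimator $A$ such that every nodewise $T$ has $\mathcal R_\rho(T)\ge\frac{N-1}{6}\mathcal R_\rho(A)$.*

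By (a), any spectral filter can be replaced by a reduction of each node's dictionary, at a logarithmic cost. By (c), the other streams can nevertheless carry information that no spectral filter extracts.

## 5 Use-cases

The following scenarios can be computed exactly. In the first three, $Y_v=\langle x_v,\omega\rangle$, where $x_v$ is a unit vector and $\omega$ has independent uniform signs as coordinates. We take $F_v=\mathbb RY_v$ and $\Gamma_v=0$, and write $g_v=\theta_vY_v$. Then

$$\Sigma_{uv}=\langle x_u,x_v\rangle,\qquad \mathcal E(g)=\sum_{\{u,v\}}W_{uv}(\theta_u^2+\theta_v^2-2\Sigma_{uv}\theta_u\theta_v).$$

Nodewise operators are diagonal. Since $(1-t)^2+t^2\ge\frac12$, each of them satisfies

$$\|g-Tg\|^2+\sigma^2\operatorname{var}(T)\ge\tfrac12\|g\|^2\qquad\text{whenever }\max_v|\theta_v|\le\sigma. \tag{4}$$

***A rotating feature on a cycle.*** Take a cycle with edge weights $w$ and $x_v=(\cos\frac{2\pi v}N,\sin\frac{2\pi v}N)$. Put $q=\cos\frac{2\pi}N$ and $\mu=2w(1-q)$. The constant vector $\mathbf 1$ is an eigenvector of $\mathcal L$ with eigenvalue $\mu$. The range of $\Sigma$ is spanned by the first harmonics, on which $\mathcal L$ equals $(1+q)\mu$. Hence every diagonal $Q\succeq K$ satisfies

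$$\operatorname{tr}Q=\mathbf 1^{\mathsf T}Q\mathbf 1\ge\frac N{1+\mu},\qquad\text{while}\qquad\operatorname{tr}(K\Sigma)=\frac N{1+(1+q)\mu}.$$

The ratio of these two fractions tends to 2 as $N,\mu\to\infty$. This proves the last claim of Theorem 2.

Now take $\mu=1/\sqrt2$ and $\theta=\sigma\mathbf 1$. The squared bias and the null variance of $K$ are each $((\sqrt2-1)^2+o(1))N\sigma^2$. By (4), the constant 10 in Theorem 1 cannot be replaced by one smaller than $(3+2\sqrt2)/4\approx1.457$.

***An expanding layered graph.*** On a graph whose layers grow geometrically, a smooth signal can have most of its norm in the first layer while its long tail makes $\sum_vg_v=0$. It is then orthogonal to the noise. Appendix A.7 builds such a graph with a spectral gap of order $\log N$, which proves Theorem 3(b).

***Noise cancellation on a path.*** Take the path $0,1,\dots,k$, with $k=N-1$, and let $Y_0$ be independent of $Y_1=\dots=Y_k$. Then $\mathcal E(g)=\theta_0^2+\theta_1^2+\sum_{i=1}^{k-1}(\theta_{i+1}-\theta_i)^2$. Let $\rho=\sigma^2/k$.

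In these coordinates, define $(Az)_0=0$ and $(Az)_i=z_i-z_1$ for $i\ge1$. This estimator has zero null variance, and its squared bias is $\theta_0^2+k\theta_1^2\le k\rho=\sigma^2$. The signal $\theta_i=\sigma i/k$ has penalty $\rho$ and squared norm at least $k\sigma^2/3$. By (4), every nodewise $T$ has $\mathcal R_\rho(T)\ge k\sigma^2/6$. This proves Theorem 3(c).

***The score monitored by OKGD.*** OKGD uses uncentered dictionaries and monitors the means $(\mathbb E_p\hat g_v)_v$. Our theorems do not limit the effect of the graph on this particular score. For example, take independent standardized streams, $F_v=\mathbb R(1+\varepsilon Y_v)$ and $\Gamma_v=0$. Solving (1), the vector of means is

$$\varepsilon(I+L)^{-1}(\Delta(Y_v))_v+O(\varepsilon^3),$$

which does average independent statistics. The true $g_v$ have mean zero, so this component of $\hat g$ is pure estimation error. The detection gains reported for OKGD are therefore compatible with Theorem 1.

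## 6 Conclusions and further work

For likelihood-ratio estimation, the heterogeneous Laplacian penalty achieves, up to a universal constant, only what each node can achieve by shrinking its own estimate. The graph remains useful for choosing that shrinkage. Large gains from exchanging data require another mechanism, such as subtracting noise measured at other nodes.

The best constant in Theorem 1 lies between 1.45 and 10, and we have not determined it. It would also be useful to have an online estimator that performs noise cancellation when $p$ must be learned.

## A Appendix

A *field* is a linear map $X$ from a finite-dimensional Euclidean space to $\mathcal H^V$, with blocks $X_v$. For example, $\Xi$ is a field. If $X$ takes values in $\mathbb F$, we write

$$\mathcal E(X)=\langle X,\mathcal LX\rangle=\sum_{\{u,v\}}W_{uv}\|X_u-X_v\|^2+\sum_v\langle X_v,\Gamma_vX_v\rangle.$$

### A.1 A lower bound on the variance

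The main lemma says that a smoother which nearly preserves a bounded field must let through a comparable amount of noise.

**Lemma 1.** *Let $\zeta\ge0$ be a random time. Put $S=\mathbb Ee^{-\zeta\mathcal L}$ and $S_0=\mathbb Ee^{-\zeta L}$, where $L$ acts on the node index of $\mathcal H^V$. Let $U$ be an $\mathbb H$-valued field with $\|U_v\|_{\rm op}\le1$ for all $v$. If $c\ge0$ and*

$$\langle U,SU\rangle\ge c\|U\|^2,\qquad\langle U,S_0U\rangle\ge c\|U\|^2,$$

*then $\sqrt{\operatorname{var}(S)}\ge(2c^2-1)\|U\|$. In particular $\sqrt{\operatorname{var}(S)}\ge(4c-3)\|U\|$, and this last bound also holds for $c<0$.*

*Proof.* Let $(\xi_t)$ be the random walk with jump rates $W_{uv}$, independent of $\zeta$. Suppose that up to time $t$ it visits $v_0,\dots,v_k$ and stays there for times $s_0,\dots,s_k$. Define the contraction

$$M_t=e^{-s_0\Gamma_{v_0}}P_{v_0}\cdots e^{-s_k\Gamma_{v_k}}P_{v_k}.$$

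For $x\in\mathcal H^V$, put $\varphi_v(t)=\mathbb E_v[M_tx_{\xi_t}]$, where the walk starts at $v$. Conditioning on the first jump gives

$$\varphi_v(t)=e^{-t(d_v+\Gamma_v)}P_vx_v+\int_0^te^{-s(d_v+\Gamma_v)}P_v\sum_uW_{uv}\varphi_u(t-s)\,ds.$$

This is the integral form of $\varphi'=-\mathcal L\varphi$ with $\varphi_v(0)=P_vx_v$. We obtain the Feynman–Kac formula

$$(Sx)_v=\mathbb E_v[M_\zeta x_{\xi_\zeta}]. \tag{5}$$

If $h\in\mathcal H$ is centered and $f\in F_u$, then $\langle\Xi_uh,f\rangle=\langle h,f-\mathbb E_pf\rangle=\langle h,f\rangle$. Thus $P_u\Xi_uh=P_uh$. The product $M_\zeta$ ends with $P_{\xi_\zeta}$, and $U_v$ takes centered values. So (5) yields

$$(S\Xi)_vU_v=\mathbb E_v[M_\zeta]\,U_v. \tag{6}$$

Assume $U\ne0$. Equip random linear maps with the inner product $[\cdot,\cdot]=\sum_v\mathbb E_v\langle\cdot,\cdot\rangle$, and consider

$$\mathsf a=U_{\xi_0},\qquad\mathsf b=U_{\xi_\zeta},\qquad\mathsf m=M_\zeta^*U_{\xi_0}.$$

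The walk preserves the counting measure, so $[\mathsf a,\mathsf a]=[\mathsf b,\mathsf b]=\|U\|^2$. Also $[\mathsf m,\mathsf m]\le\|U\|^2$. We have $[\mathsf a,\mathsf b]=\langle U,S_0U\rangle$ and, by (5), $[\mathsf m,\mathsf b]=\langle U,SU\rangle$. The Cauchy–Schwarz inequality applied to $[\mathsf a+\mathsf m,\mathsf b]\ge2c\|U\|^2$ gives

$$4c^2\|U\|^2\le[\mathsf a+\mathsf m,\mathsf a+\mathsf m]\le2\|U\|^2+2[\mathsf m,\mathsf a].$$

On the other hand, (6) and $\|U_v\|_{\rm op}\le1$ give

$$[\mathsf m,\mathsf a]=\sum_v\langle U_v,(S\Xi)_vU_v\rangle\le\sum_v\|U_v\|\,\|(S\Xi)_v\|\le\|U\|\sqrt{\operatorname{var}(S)}.$$

This proves the first bound. The second follows from $2c^2-1\ge4c-3$, and is trivial for $c<0$. ∎

### A.2 Clipping and duality

Let $\operatorname{clip}X$ be the field obtained by replacing each singular value $s$ of each block $X_v$ by $\min(s,1)$. This preserves the range of every block. Blockwise, it is the nearest-point projection onto the unit ball of the operator norm. Like every projection onto a closed convex set, it satisfies

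$$\|\operatorname{clip}X-\operatorname{clip}X'\|^2\le\langle\operatorname{clip}X-\operatorname{clip}X',X-X'\rangle\le\|X-X'\|^2, \tag{7}$$

both for single blocks and for fields.

Let $X$ be $\mathbb F$-valued and $U=\operatorname{clip}X$. Apply (7) to the two ends of each edge, and use $(X_v-U_v)U_v^*\succeq0$ for the ridge terms. This gives the first inequality below, and Cauchy–Schwarz gives the second:

$$\mathcal E(U)\le\langle U,\mathcal LX\rangle,\qquad\mathcal E(U)\le\mathcal E(X). \tag{8}$$

**Lemma 2.** *Let $B$ be self-adjoint on $\mathbb H$ and let $C\ge0$. Suppose that $\|\operatorname{clip}X\|^2\le\langle X,BX\rangle+C$ for every $\mathbb H$-valued field $X$. Then some nodewise $T$ satisfies $0\preceq T\preceq I$, $I-T\preceq B$ and $\operatorname{tr}T\le C$.*

*Proof.* For nodewise $0\preceq T\preceq I$ and for $Z\succeq0$ on $\mathbb H$, put

$$\Lambda(T,Z)=\operatorname{tr}T+\operatorname{tr}\big((I-T-B)Z\big).$$

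Write $Z=XX^*$. The minimum over $T$ is attained when $T_v$ projects onto the eigenvectors of $X_vX_v^*$ with eigenvalue above 1. It equals $\|\operatorname{clip}X\|^2-\langle X,BX\rangle\le C$.

The function $\Lambda$ is affine in each variable, both domains are convex, and the domain of $T$ is compact. The minimax theorem (Sion 1958) therefore gives $\min_T\sup_Z\Lambda=\sup_Z\min_T\Lambda\le C$. For a minimizing $T$, finiteness of the supremum forces $I-T\preceq B$. Taking $Z=0$ gives $\operatorname{tr}T\le C$. ∎

### A.3 Proof of Theorem 1

Let $X\neq0$ be an $\mathbb H$-valued field, and put

$$e=X-KX,\qquad U=\operatorname{clip}X,\qquad U'=\operatorname{clip}(KX).$$

The field $\mathcal LKX$ is the projection of $e$ onto $\mathbb F$, and $U'$ is $\mathbb F$-valued. So (7) and (8) give

$$\|U-U'\|^2\le\langle U-U',e\rangle\le\|e\|^2,\qquad\mathcal E(U')\le\langle U',e\rangle. \tag{9}$$

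Fix $s\in(0,1]$ and let $\zeta$ be exponential with mean $s$. Then $S=(I+s\mathcal L)^{-1}$ and $S_0=(I+sL)^{-1}$. For $x\in\mathcal H^V$,

$$\langle x,(I-S)x\rangle=\min_{f\in\mathbb F}\ \|x-f\|^2+s\,\mathcal E(f).$$

The same formula holds for $S_0$, with the minimum taken over all of $\mathcal H^V$ and the ridge terms removed. Hence $S_0\succeq S$. Using $U'$ as a competitor, column by column, and then (9), we get

$$\langle U,(I-S)U\rangle\le\|U-U'\|^2+s\,\mathcal E(U')\le(1-s)\|e\|^2+s\langle U,e\rangle.$$

Put $\delta=\|e\|/\|U\|$ and $\nu=\sqrt{\operatorname{var}(K)}/\|U\|$. The two inequalities required in Lemma 1 hold with

$$c=1-s\delta-(1-s)\delta^2.$$

Moreover $\operatorname{var}(K)\ge s^2\operatorname{var}(S)$, because $(1+\mu)^{-1}\ge s(1+s\mu)^{-1}$ for $\mu\ge0$.

We claim that $\nu^2+\delta^2\ge1/10$. This is clear if $\delta\ge1/3$. Otherwise take $s=1/2$. Then $c>0$, and Lemma 1 gives

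$$\nu\ge\Big(1-\frac{\delta+\delta^2}2\Big)^2-\frac12\ge\frac12-\delta\Big(1+\frac{3\delta}4-\frac{\delta^2}2\Big)\ge\frac12-\frac65\,\delta .$$

The last step holds because the bracket increases on $[0,1/3]$ up to the value $43/36$. By Cauchy–Schwarz, $\frac14\le\frac{61}{25}(\nu^2+\delta^2)$, which proves the claim. Equivalently,

$$\|\operatorname{clip}X\|^2\le10\|X-KX\|^2+10\operatorname{var}(K).$$

Apply Lemma 2 to the quadratic form $\langle f,Bf\rangle=10\|f-Kf\|^2$ on $\mathbb H$. It shows that the value of (2) is at most $10\operatorname{var}(K)$. For a solution $T$, the inequalities $(I-T)^2\preceq I-T$ and $\operatorname{tr}T^2\le\operatorname{tr}T$ give the first statement.

For the second, take $s=1$. Lemma 1 gives $1\le\nu+4\delta$, and hence $1\le(1+\eta)\nu^2+16(1+1/\eta)\delta^2$. We conclude with Lemma 2 in the same way. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $\bar g=\mathbb Ez$. Each $g_v-\bar g_v$ is orthogonal to $H_v$ and to the constants, hence also to $F_v$. For $A\in\{K,T\}$ it follows that

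$$R(A)=\|g-\bar g\|^2+\|\bar g-A\bar g\|^2+\mathbb E\|A(z-\bar g)\|^2.$$

Any bounded function $h$ of $Y$ has $\operatorname{Var}_{p'}h=\min_t\mathbb E_{p'}(h-t)^2\ge a\operatorname{Var}_ph$. If $h\in H_v$, then also $\operatorname{Var}_{p'}h\le b\|h\|^2$. The last term is therefore at least $(1/n+a/n')\operatorname{var}(K)$ for $K$, and at most $(1/n+b/n')\operatorname{var}(T)$ for $T$. Since $b\ge1\ge a$, Theorem 1 gives the result. ∎

*Corollary 2.* Let $\omega\in\{\pm1\}^n$ be uniform. The isometry $x\mapsto\langle x,\omega\rangle$ turns $F_v$ into a centered dictionary space for the stream $Y_v=P_v\omega$. The vector $z=(P_vy)_v$ has mean $(P_vf^*)_v$ and covariance $\sigma^2\Sigma$, and $\hat f=Kz$. Adding the bias and variance bounds of Theorem 1 gives the result. ∎

*Estimating the quadratic part.* Fix the graph and the dictionaries. Take $n=n'$ and a ridge $\gamma\|\theta\|^2$, $\gamma>0$, on the dictionary coefficients. The fully empirical minimizer has coefficients $\hat G^{-1}\hat h$. Here $\hat h$ lists the values of $\Delta$ on the dictionaries, and $\hat G\succeq\gamma I$ is an average of $n$ independent bounded matrices with mean $G$. The estimator (1) has coefficients $G^{-1}\hat h$.

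The difference has norm at most $\gamma^{-2}\|\hat G-G\|\,\|\hat h\|$. By Cauchy–Schwarz and fourth moments, its mean square is $O(n^{-1}(\|g\|^2+n^{-1}))$. Since $\|K\|_{\rm op}<1$ and $\operatorname{var}(K)>0$, the risk $R(K)$ is at least a constant times $\|g\|^2+n^{-1}$. The two risks thus have ratio $1+O(n^{-1/2})$, uniformly in $p'$.

### A.5 Proof of Theorem 2

We use the theorem of Lieb (1973) that $(A,B)\mapsto\operatorname{tr}(A^{1/2}B^{1/2})$ is jointly concave on positive semidefinite matrices. Being homogeneous of degree one, this function is also superadditive. The factor 2 below is the one in the inequality of Araki and Yamagami (1981).

*Existence and positivity.* On families of self-adjoint operators $X_v=P_vX_vP_v$, consider

$$\Psi(X)=2\sum_v\operatorname{tr}X_v-J(X),\qquad J(X)=\sum_v\operatorname{tr}\big((I+\Gamma_v)X_v^2\big)+\frac12\sum_{\{u,v\}}W_{uv}\|X_u-X_v\|^2 .$$

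This is a strictly concave quadratic function whose critical point equation is (3). So (3) has a unique solution $Q$, which maximizes $\Psi$.

Taking positive parts does not decrease $\operatorname{tr}X_v$ or increase $X_v^2$. It does not increase distances either, since it is the projection onto a convex cone. By uniqueness, $Q_v\succeq0$. If $Q_vf=0$ for a unit vector $f\in H_v$, then (3) gives $-\frac12\sum_uW_{uv}\langle f,Q_uf\rangle=1$, which is impossible. Thus $Q_v$ is positive definite on $H_v$.

*Domination.* For $f\in\mathbb H$ and $\varepsilon>0$, let $X_v=(Q_v^2+\varepsilon f_vf_v^*)^{1/2}$. By superadditivity,

$$\operatorname{tr}(X_uX_v)-\operatorname{tr}(Q_uQ_v)\ge\varepsilon\frac{\langle f_u,f_v\rangle^2}{\|f_u\|\|f_v\|}\ge\varepsilon\big(2\langle f_u,f_v\rangle-\|f_u\|\|f_v\|\big),$$

where the fraction is zero if either vector vanishes. Expanding the squares gives

$$\|X_u-X_v\|^2\le\|Q_u-Q_v\|^2+2\varepsilon\|f_u-f_v\|^2 .$$

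Hence $J(X)\le J(Q)+\varepsilon(\|f\|^2+\mathcal E(f))$. Also $2\operatorname{tr}X_v=2\operatorname{tr}Q_v+\varepsilon\langle f_v,Q_v^{-1}f_v\rangle+o(\varepsilon)$. Letting $\varepsilon\to0$ in $\Psi(X)\le\Psi(Q)$ yields

$$\sum_v\langle f_v,Q_v^{-1}f_v\rangle\le\|f\|^2+\mathcal E(f).$$

That is, $\bigoplus_vQ_v^{-1}\preceq I+\mathcal L$. Inverting gives $K\preceq\bigoplus_vQ_v$.

*The trace.* View $Q$ as a field from $\mathcal H$ to $\mathbb H$, and put $\tau=\sum_v\operatorname{tr}Q_v=\langle Q,\Xi\rangle$. The function $t\mapsto\Psi(tQ)$ is maximal at $t=1$, so $\tau=J(Q)\ge\frac12\langle Q,(I+\mathcal L)Q\rangle$. By Cauchy–Schwarz,

$$\tau^2\le\langle Q,(I+\mathcal L)Q\rangle\,\langle\Xi,K\Xi\rangle\le2\tau\operatorname{tr}(K\Sigma).$$

Sharpness was shown in Section 5. ∎

### A.6 Proof of Theorem 3(a)

Let $\beta(A)\in[0,\infty]$ be the least constant with $\|g-Ag\|^2\le\beta(A)\mathcal E(g)$ on $\mathbb H$. Then $\mathcal R_\rho(A)=\rho\beta(A)+\sigma^2\operatorname{var}(A)$. Put $A=\phi(\mathcal L)$ and $\beta=\beta(A)$. If $\beta=\infty$, there is nothing to prove. If $\beta=0$, then $A=I$ is nodewise.

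Otherwise, every eigenvalue $\mu$ of $\mathcal L$ satisfies $(1-\phi(\mu))^2\le\beta\mu$. So $\phi(\mu)\ge1/2$ when $\mu\le1/(4\beta)$. With $t=2\beta\log(4D)$, we have $e^{-2t\mu}\le4\phi(\mu)^2+1/(4D)$ on the whole spectrum. Since $\operatorname{tr}\Sigma=D$,

$$C:=\operatorname{var}(e^{-t\mathcal L})\le4\operatorname{var}(A)+\tfrac14 .$$

Let $X\ne0$ be an $\mathbb H$-valued field and $U=\operatorname{clip}X$. Since $e^{-x}\ge1-x$, Lemma 1 applies with $\zeta=t$ and $c=1-t\mathcal E(U)/\|U\|^2$. It gives

$$\|U\|^2-4t\,\mathcal E(U)\le\|U\|\sqrt C\le\tfrac12\|U\|^2+\tfrac12C.$$

By (8), $\|U\|^2\le8t\,\mathcal E(X)+C$. Lemma 2 provides a nodewise $0\preceq T'\preceq I$ with $I-T'\preceq8t\mathcal L$ and $\operatorname{tr}T'\le C$.

Let $T$ project onto the eigenvectors of $T'$ with eigenvalue above $1/2$. It is nodewise, and $I-T\preceq2(I-T')$. Hence $\beta(T)\le16t=32\beta\log(4D)$. Finally,

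$$\operatorname{var}(T)=\operatorname{rank}T\le2C\le8\operatorname{var}(A)+\tfrac12 .$$

The rank is an integer, so it is at most $16\operatorname{var}(A)$. The bounds on $\beta(T)$ and $\operatorname{var}(T)$ together prove the claim. ∎

### A.7 Details for the layered graph

We use the setting of Section 5. Put $\alpha=(2/7)^5$, fix an integer $\ell>4/\alpha$, and let $m=\ell+4$.

*The streams.* There are layers $0,\dots,m+1$, of sizes $N_0=\ell$, $N_k=4^k$ for $1\le k\le m$, and $N_{m+1}=1$. Thus $D=N\le4^{\ell+5}$. All nodes of layer $k$ share one vector $x_k$. The vectors $x_0,\dots,x_m$ lie in a plane, at the angles

$$0,\ \tfrac\pi3,\ \tfrac{2\pi}3,\ \underbrace{\pi,\dots,\pi}_{\ell},\ \tfrac{4\pi}3,\ \tfrac{5\pi}3,$$

and $x_{m+1}$ is orthogonal to that plane. These choices give

$$\sum_{k=0}^mN_k4^{-k}x_k=0. \tag{10}$$

Let $q_k=\langle x_k,x_{k+1}\rangle$. Five of $q_0,\dots,q_{m-1}$ equal $1/2$, the others equal 1, and $q_m=0$.

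*The weights.* Join all nodes of layer $k$ to all nodes of layer $k+1$, with equal weights of total $w_k$, where

$$w_k=\frac{4^kj_k}{1-q_k/4},\qquad j_0=\ell,\qquad j_k=1+\frac{4q_{k-1}-1}{4-q_{k-1}}\,j_{k-1}\quad(1\le k\le m).$$

The multiplier in the recursion is $2/7$ five times and 1 otherwise. Hence $w_k\ge\alpha\ell\,4^k$.

*The spectrum.* Signals whose coefficient $\theta_k$ is constant on each layer form an $\mathcal L$-invariant subspace, which contains the range of $\Xi$. On this subspace,

$$\|g\|^2=\sum_kN_k\theta_k^2,\qquad\mathcal E(g)=\sum_{k=0}^mw_k(\theta_k^2+\theta_{k+1}^2-2q_k\theta_k\theta_{k+1}).$$

Let $g^\circ$ have coefficients $\theta_k=4^{-k}$ for $k\le m$, and $\theta_{m+1}=0$. With $w_{-1}=0$, the recursion for $j_k$ says exactly that

$$w_k(\theta_k-q_k\theta_{k+1})+w_{k-1}(\theta_k-q_{k-1}\theta_{k-1})=N_k\theta_k\qquad(0\le k\le m).$$

At the last node, both $\mathcal Lg^\circ$ and $g^\circ$ vanish. Thus $\mathcal Lg^\circ=g^\circ$. By (10), $\Xi^*g^\circ=\sum_vg_v^\circ=0$.

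Now take any signal in the subspace with $\theta_0=0$. Put $u_k=2^k|\theta_k|$ for $k\le m$, and $u_{m+1}=0$. Using the bound on $w_k$ and then the triangle inequality,

$$\mathcal E(g)\ge\alpha\ell\Big[\sum_{k=0}^m\big(u_k-\tfrac12u_{k+1}\big)^2+\theta_{m+1}^2\Big]\ge\frac{\alpha\ell}4\|g\|^2 .$$

The condition $\theta_0=0$ has codimension one. Up to scaling, $g^\circ$ is therefore the only eigenvector in the subspace with eigenvalue below $\alpha\ell/4$.

*The risks.* Let $\phi$ be the indicator of $[0,\alpha\ell/4)$. Then $\phi(\mathcal L)\Xi=0$ and $\beta(\phi(\mathcal L))\le4/(\alpha\ell)$. For $\rho=\sigma^2$, this gives $\mathcal R_\rho(\phi(\mathcal L))\le4\sigma^2/(\alpha\ell)$.

The signal $\sigma g^\circ/\|g^\circ\|$ has penalty $\rho$. By (4), every nodewise $T$ has $\mathcal R_\rho(T)\ge\sigma^2/2$. The ratio of the risks is at least $\alpha\ell/8$, while $\log D\le(\ell+5)\log4$. This proves Theorem 3(b). ∎
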